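\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\const}{\operatorname{const}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Upper and lower bounds on the number of permanents in formulas for
cumulative distribution functions of order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bapat--Beg formula expresses the joint distribution function of $k$ order
statistics of $m$ independent random variables as a sum of permanents of order
$m$. For fixed $k$ and ranks separated by gaps proportional to $m$, it has on
the order of $m^{k}$ terms. We ask how short such a formula can be when its rows
may be arbitrary linear combinations of the original rows. For these ranks, and
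for exact formulas with bounded cancellation, the answer is $m^{k/2}$ up to
logarithmic factors. For the joint distribution of all $m$ order statistics, a
Fibonacci number of complex permanents suffices in place of a Catalan number,
but exponentially many are necessary, even with unlimited cancellation. The
lower bounds rest on no unproved hypothesis.
\end{abstract}

\section{INTRODUCTION}

Exact power calculations for step-up tests, such as the test of \citet{BH},
require the joint distribution of sorted $p$-values that do not share a common
distribution. \citet{BB} wrote the joint distribution function of $k$ order
statistics of $m$ independent random variables as a sum of permanents.
\citet{Glueck} simplified these permanents for samples from a few populations,
and also counted them. There are up to $\const m^{k}$ of them for fixed $k$,
and for $k=m$ their number is the Catalan number, which grows roughly as $4^m$.

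Later improvements have taken the form of recursions. \citet{SD} treat two
populations in $O(m^{4})$ operations for any $k$. For arbitrary populations and
fixed $k$, dynamic programming takes $O(m^{k+1})$ operations
\citep{Boncelet,Kiah,Galgana}. These methods evaluate the sum of permanents
without shortening it. For $k=m$, expanding the determinant of \citet{Steck}
leads to a shorter sum, with $2^{m-1}$ terms of both signs. Signs have a price:
\citet{SD} show that cancellation can destroy all accuracy in Steck's recursion
already for $m=11$. We know of no earlier lower bound on the number of
permanents, and of no formula with $o(m^{k})$ permanents for $k$ sample
quantiles.

We consider sums of permanents of order $m$ whose rows are linear combinations
of the rows used by Bapat and Beg. For fixed $k$ and any ranks, we construct an
exact formula with $O(m^{k/2}\log^{7k}m)$ permanents and almost no
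cancellation. We show that the exponent $k/2$ is the best possible when the gaps
between the ranks are proportional to $m$ and cancellation is bounded, or even
bounded by a power of $m$. For $k=m$ we give a formula with $O(1.619^{m})$
complex permanents, and prove that every formula of this kind has exponential
length. These are bounds on the length of closed formulas. They do not bound the
running time of recursions, which can reuse partial results.

\section{NOTATION AND PRELIMINARIES}

Let $X_1,\ldots,X_m$ be independent, with distribution functions
$F_1,\ldots,F_m$ and order statistics $Y_1\le\cdots\le Y_m$. Fix ranks
$1\le n_1<\cdots<n_k\le m$ and arguments $y_1<\cdots<y_k$, and put $n_0=0$,
$n_{k+1}=m$. We study
\[
F=\Pr\{Y_{n_1}\le y_1,\ldots,Y_{n_k}\le y_k\}.
\]
The arguments cut the line into $k+1$ \emph{cells}
$(-\infty,y_1],(y_1,y_2],\ldots,(y_k,\infty)$. Let $P$ be the $(k+1)\times m$
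matrix whose $i$th column lists the cell probabilities of $X_i$. Let $I_j$ be
the number of variables in the first $j$ cells. The vector $\mathbf I$ takes
values $\bi$ with $0=i_0\le i_1\le\cdots\le i_{k+1}=m$, and
$F=\Pr\{\mathbf I\in\cI\}$, where
\[
\cI=\{\bi: i_j\ge n_j\text{ for }j=1,\ldots,k\}.
\]

A \emph{permanent formula of length $R$} is an identity
\begin{equation}
F=\sum_{s=1}^{R}\per[W_sP],\label{eq:formula}
\end{equation}
valid for all $F_1,\ldots,F_m$, in which the $W_s$ are constant complex
$m\times(k+1)$ matrices. A coefficient in front of a permanent can be absorbed
in a row. Write $|W|$ for the matrix of the moduli of the entries of $W$. The
\emph{cancellation ratio} of (\ref{eq:formula}) is the least
$\kappa\in[1,\infty]$ such that
\begin{equation}
\sum_{s=1}^{R}\per[\,|W_s|P\,]\le\kappa F\quad\text{for all }F_1,\ldots,F_m,
\label{eq:kappa}
\end{equation}
with $\kappa=\infty$ if no finite value will do. The left side is the sum of
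the moduli of all terms in the full expansion of (\ref{eq:formula}), which is
the quantity that enters the usual bounds on rounding error.

Let $x=(x_1,\ldots,x_{k+1})$. The \emph{simplex} is the set of probability
vectors $x$. Define
\[
M_{\bi}(x)=m!\prod_{j=1}^{k+1}\frac{x_j^{\,i_j-i_{j-1}}}{(i_j-i_{j-1})!},
\qquad f=\sum_{\bi\in\cI}M_{\bi}.
\]
Thus $f(x)$ is the value of $F$ for a single population with cell probabilities
$x$. For $k=m$ it is $m!$ times the volume polynomial of \citet{PS}. The
$M_{\bi}$ are a basis of the forms of degree $m$, and we write $q[\bi]$ for the
coefficient of $M_{\bi}$ in $q$. If $q$ is a product of linear forms, $q^{+}$
denotes the product obtained by replacing every coefficient of every factor by
its modulus.

We write $1\{\cdot\}$ for an indicator, and $\const$ for positive constants
that do not depend on $m$. Logarithms are natural.

\section{SHORT FORMULAS FOR THE JOINT DISTRIBUTION FUNCTION}

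We begin by observing that a permanent formula is determined by its value for
one population. This is the usual polarization argument.

\begin{theorem}\label{thm:polar}
Let $q_s(x)=m!\prod_{a=1}^{m}(W_sx)_a$. Then (\ref{eq:formula}) holds if and
only if $f=\sum_s q_s$, and, for finite $\kappa$, (\ref{eq:kappa}) holds if and
only if $\sum_s q_s^{+}[\bi]\le\kappa\,1\{\bi\in\cI\}$ for all $\bi$.
\end{theorem}

\begin{proof}
If each $X_i$ is concentrated in one cell, then $\per[W_sP]$ depends only on the
counts $\bi$. Call this value $\varphi(\bi)$. The permanent is linear in each
column, so in general $\per[W_sP]=\operatorname{E}\varphi(\mathbf I)$. Taking
every column of $P$ equal to $x$ shows that $\varphi(\bi)=q_s[\bi]$. The same
argument applies to $|W_s|$. Both assertions follow, because
$F=\operatorname{E}1\{\mathbf I\in\cI\}$ and $\mathbf I$ can be concentrated at
any $\bi$.
\end{proof}

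\medskip
The Bapat--Beg formula corresponds to $f=\sum_{\cI}M_{\bi}$, and has $\kappa=1$.
The least length of a formula is the product rank, or Chow rank, of $f$
\citep[see][]{IT}. Nothing would be gained by letting the $i$th column of the
$s$th matrix be a nonlinear function $\psi_s(F_i)$. The values of $\psi_s$ at
$k+1$ point masses, one in each cell, would form a matrix $W_s$, and these
matrices would satisfy (\ref{eq:formula}) by the same proof.

Our formulas use the fact that a form in two variables is a product of complex
linear forms. Over the reals, two products suffice. Let $\|h\|$ be the sum of
the moduli of the monomial coefficients of a polynomial $h$.

\begin{theorem}\label{thm:split}
A real form $h(u,v)$ of degree $d$ is a sum of at most two products of $d$ real
linear forms. Both products are divisible by the highest power of $u$ that
divides $h$. In each, the product of the norms of the factors is at most
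$(3d+6)^{2d}\|h\|$.
\end{theorem}

\begin{proof}
Set aside the highest power of $u$, and assume that what remains has degree
$d\ge1$. Put $\omega=\prod_{j=1}^{d}(u-jv)$ and $\mu=2^{d+1}(d+1)^{d}\|h\|$. At
$v=1$ and $u=\frac12,\frac32,\ldots,d+\frac12$, the form $\mu\omega$ alternates
in sign and exceeds $h$ in modulus. Hence
$h+\mu\omega=\mu'\prod_{j=1}^d(u-\xi_jv)$ with $0<\xi_j<d+1$ and
$|\mu'|\le2\mu$. Now use $h=(h+\mu\omega)-\mu\omega$ and
$2\mu(d+2)^d\le(3d+6)^{2d}\|h\|$.
\end{proof}

\medskip
Forms in two variables arise from sums of the type
\begin{equation}
\sum_{r_1,\ldots,r_k\ge0}\ \prod_{j=1}^{k+1}\chi_j(r_{j-1},r_j)
\frac{w_j^{N_j}}{N_j!},\qquad N_j=a_j+r_j-r_{j-1},\label{eq:chain}
\end{equation}
where $r_0=r_{k+1}=0$, the $w_j$ are linear forms, and terms with a negative
$N_j$ are omitted. Fix $r_j$ for all even $j\le k$, or for all odd $j\le k$.
The remaining summations then separate, and the sum over a remaining $r_j$ is a
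form in $w_j$ and $w_{j+1}$ alone. We call this \emph{pairing}.

\begin{theorem}\label{thm:pair}
For any ranks there is a permanent formula, with complex entries and no
restriction on cancellation, of length at most $(m+1)^{\lfloor k/2\rfloor}$.
For $k=m$ there is one of length at most the Fibonacci number $\Phi_m$, where
$\Phi_1=\Phi_2=1$.
\end{theorem}

\begin{proof}
The polynomial $f/m!$ has the form (\ref{eq:chain}), with $w_j=x_j$,
$\chi_j=1$, $a_j=n_j-n_{j-1}$ and $r_j=i_j-n_j$. Fixing $r_j$ for even $j$ gives
the first assertion.

Let $k=m$ and $u_j=x_1+\cdots+x_j$. For $x\ge0$, the value $f/m!$ is the volume
of the set of $v$ with $0\le v_j\le u_j$ and $v_1\le\cdots\le v_m$, as is seen
from a uniform sample. Substitute $1\{v_j\le v_{j+1}\}=1-1\{v_j>v_{j+1}\}$ and
expand. A decreasing run $v_{t+1}>\cdots>v_{t'}$ contributes the factor
\[
\sigma(t,t')=(-1)^{t'-t-1}\,u_{t+1}^{\,t'-t}/(t'-t)!.
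\]
So $f=m!\,G_0$, where $G_m=1$ and $G_t=\sum_{t'>t}\sigma(t,t')G_{t'}$. This is
the expansion of Steck's determinant. For $t\le m-2$, eliminating $G_{t+1}$
gives
\[
G_t=\sum_{t'\ge t+2}\bigl[\sigma(t,t')+\sigma(t,t+1)\sigma(t+1,t')\bigr]G_{t'}.
\]
Each bracket is a form in $u_{t+1}$ and $u_{t+2}$, and therefore a product of
linear forms. Thus $G_{m-d}$ is a sum of $R_d$ products, where $R_0=R_1=1$ and
$R_d=R_0+\cdots+R_{d-2}$. This gives $R_m=\Phi_m$.
\end{proof}

\medskip
Theorem \ref{thm:pair} gives no control of cancellation. To obtain control, we
will factor a form of high degree only when its weight is very small. This
calls for a suitable expansion of a single condition $i\ge n$.

For integers $a\ge0$ and $i$, and for $\theta\ge0$, let
\[
\pi_a(i,\theta)=\binom ia e^{-a\theta}(1-e^{-\theta})^{i-a},
\]
with the value $0$ when $i<a$. Then $\pi_a(i,0)=1\{i=a\}$ and
\begin{equation}
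\partial\pi_a/\partial\theta=-a\pi_a+(a+1)\pi_{a+1}.\label{eq:death}
\end{equation}
Put $\rho_{a,i}(\theta)=a\pi_a(i,\theta)$. For $1\le a\le i$ this is the density
of the $a$th largest of $i$ independent standard exponential variables. By the
representation of \citet{Renyi}, it is also the density of
\begin{equation}
\sum_{j=a}^{i}E_j/j,\label{eq:renyi}
\end{equation}
where the $E_j$ are independent and standard exponential.

A \emph{packet} with \emph{origin} $a$ and \emph{order} $L$ is an expression
\[
b(i)=\sum_{l=0}^{L}c_l\,\pi_{a+l}(i,\theta)
\]
with real coefficients $c_l$, any of which may vanish. Its \emph{size} is
$|b|=\sum_l|c_l|e^{-l\theta}\le\sum_l|c_l|$.

\begin{theorem}\label{thm:packets}
Fix $C\ge1$, and let $m$ be large enough in terms of $C$. For all integers
$0\le n\le m$ and $0\le L_*\le m$, the function $1\{i\ge n\}$ on $0\le i\le m$
is a sum of packets with the following properties.
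\begin{enumerate}
\item[(a)] Each has origin at least $n$, and order $L$ with $L_*\le L\le m$. If
$L=0$, then $c_0\ge0$.
\item[(b)] A packet of order $L$ has size at most $m^{4(L+1)-C(L-L_*)}$.
\item[(c)] The sum of $\sqrt{L+1}$ over all the packets is
$O(\sqrt m\log^7m)$, with a constant that depends only on $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
We write the indicator as an integral and apply local Taylor expansions, as in
the fast Gauss transform of \citet{GS}. By (\ref{eq:renyi}), the remainder is
an integral of the same kind against a smaller measure. We repeat this until
nothing remains.

If $n=0$, we split off $\pi_0(i,0)$ as a packet of order $L_*$. So let $n\ge1$,
and put $\lambda=\log m$ and $\Theta=2C\lambda$. By (\ref{eq:death}),
\[
1\{i\ge n\}=\int_0^{\Theta}\rho_{n,i}(\theta)\,d\theta
+\sum_{l=0}^{m}\pi_{n+l}(i,\Theta).
\]
In the last sum, the terms with $l\le L_*$ form a packet of order $L_*$ and size
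at most $2$. Group the other terms by the ranges $2^p\le l<2^{p+1}$. A group
with largest index $L$ is a packet with origin $n$, order $L$, and size at most
$2e^{-\Theta L/2}=2m^{-CL}$. These packets satisfy (a) and (b), and contribute
$O(\sqrt m\lambda)$ to (c).

Cut $[0,\Theta]$ at the points $2^p\sqrt m/n$, $p\ge0$, into $O(\lambda)$
intervals. Fix one of them, $J=[\theta_1,\theta_2]$, and put
\[
H=n\theta_1,\qquad D_H=\lceil H/\lambda^4\rceil.
\]
Either $H=0$ or $\sqrt m\le H\le m\Theta$. Also $n\theta_2\le2H+\sqrt m$ and
$D_H\le m$. It suffices to expand $\int_J\rho_{n,i}$ with a contribution of
$O(\sqrt m\lambda^6)$ to (c). For a signed measure $\nu$, write $\|\nu\|$ for
its total variation, and put $\|\nu\|_*=\int e^{-n\theta/2}\,d|\nu|$.

\medskip\noindent\emph{One step.}
Suppose that we are given an origin $a$ with $n\le a\le m$, a signed measure
$\nu$ on $[0,\theta_2]$, and an order $L\le m$. Put
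\[
D=\max(L+1,D_H),\qquad a'=a+D,\qquad
\Delta=\frac{\sqrt{D(L+1)}}{23a'}<\frac1{23}.
\]
Divide $[0,\theta_2]$ into $\lceil\theta_2/\Delta\rceil$ equal subintervals. On
each, expand $\rho_{a,i}$ to degree $L$ about the right endpoint. By
(\ref{eq:death}), for $i\le m$ the derivative $\rho_{a,i}^{(l)}$ is a
combination of $\pi_a,\ldots,\pi_{a+l}$, with coefficients that do not depend
on $i$ and have total modulus at most $m(2m)^l$. The integral of each Taylor
polynomial against $\nu$ is therefore a packet with origin $a$, order $L$, and
size at most $(2m)^{L+1}\|\nu\|$. We call these the \emph{Taylor packets}.

By the integral form of the remainder, what is left of $\int\rho_{a,i}\,d\nu$ is
\[
\eta(i)=\int\rho_{a,i}^{(L+1)}\,d\mu,\qquad
\|\mu\|\le\frac{\Delta^{L+1}}{(L+1)!}\|\nu\|,\qquad\|\mu\|_*\le\|\nu\|_*,
\]
where $\mu$ is an absolutely continuous signed measure on $[0,\theta_2]$ that
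does not depend on $i$. The last inequality holds because the remainder at
$\theta$ involves only points to the right of $\theta$.

We have $\eta(i)=0$ for $i<a$. The values with $a\le i<a'$ and $i\le m$ form one
packet at $\theta=0$, the \emph{window packet}. It has origin $a$, order $D-1$,
and size at most $m^2(2m)^{L+1}\|\nu\|$. If $a'>m$, nothing else is left.

Suppose that $a'\le m$, and let $K$ be the density of $\sum_{j=a}^{a'-1}E_j/j$.
Divide these $D$ summands into $L+1$ groups, each with at least $D/(2L+2)$
members. The sum of a group has a log-concave density, with standard deviation
at least $\sqrt{D/(2L+2)}/a'$. A log-concave density is unimodal and is bounded
by the reciprocal of its standard deviation \citep[Lemma 5.5]{LV}. So its
distributional derivative has total variation at most $3a'\sqrt{(L+1)/D}$.
Placing one derivative on each group shows that $K^{(L+1)}$ is a signed measure
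on $[0,\infty)$ with
\[
\|K^{(L+1)}\|\le\bigl(3a'\sqrt{(L+1)/D}\bigr)^{L+1}.
\]
For $j\ge n$, the density of $E_j/j$ integrates $e^{n\sigma/2}$ to at most $2$,
and the modulus of its derivative integrates it to at most $3j$. Hence also
$\int e^{n\sigma/2}\,d|K^{(L+1)}|(\sigma)\le(6m)^D$.

For $i\ge a'$, (\ref{eq:renyi}) gives $\rho_{a,i}=K*\rho_{a',i}$, where the
densities are extended by zero. So
$\rho_{a,i}^{(L+1)}=K^{(L+1)}*\rho_{a',i}$ almost everywhere. Let $\nu'$ be the
image of $\mu\times K^{(L+1)}$ under $(\theta,\sigma)\mapsto\theta-\sigma$,
restricted to $[0,\theta_2]$. Then $\eta(i)=\int\rho_{a',i}\,d\nu'$ for
$i\ge a'$, and this integral vanishes for $i<a'$. We have shown that, for
$0\le i\le m$,
\[
\int\rho_{a,i}\,d\nu=\text{Taylor packets}+\text{window packet}
+\int\rho_{a',i}\,d\nu'.
\]
Since $(L+1)!\ge((L+1)/e)^{L+1}$ and $3e^2<23$,
\begin{equation}
\|\nu'\|\le e^{-(L+1)}\|\nu\|,\qquad\|\nu'\|_*\le(6m)^{D}\|\nu\|_*.
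\label{eq:contract}
\end{equation}

\medskip\noindent\emph{The sequence of steps.}
We keep a counter $B$, initially $C\lambda L_*$, and start from $a=n$. After
each step we replace $(a,\nu,B)$ by $(a',\nu',B+L+1)$, and we stop when $a'>m$.
An \emph{ordinary} step uses
\[
L=\min\bigl(m,\lfloor B/(C\lambda)\rfloor\bigr).
\]
If $L_*\ge1$, the initial $\nu$ is Lebesgue measure on $J$, and all steps are
ordinary.

If $L_*=0$, the first step is \emph{special}, and uses
$L=\lceil C\lambda\rceil$. Let $Q$ be the positive measure given by the
Gauss--Legendre rule with $G=\lceil\lambda^3\rceil$ nodes on the intersection of
$J$ with each subinterval of that step. Then $\int\rho_{n,i}\,dQ$ is a sum of
packets of order $0$ with $0\le c_0\le m$. We take the initial $\nu$ to be
Lebesgue measure on $J$ minus $Q$. The Taylor packets of the special step vanish
and are discarded. All later steps are ordinary.

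In both cases, initially $\|\nu\|\le2\Theta$ and $\|\nu\|_*\le2\Theta e^{-H/2}$.
The orders of the ordinary steps are nondecreasing and at least $\max(L_*,1)$,
which gives (a). Every ordinary step but the last multiplies $B$ by at least
$1+1/(C\lambda)$, while $B-C\lambda L_*\le a-n\le m$ at the start of each step.
There are therefore $O(\lambda^2)$ steps, and at every step
\begin{equation}
a'-n=O(\lambda^2D).\label{eq:travel}
\end{equation}

\medskip\noindent\emph{Proof of (b).}
By (\ref{eq:contract}), an ordinary step starts with
\[
\|\nu\|\le2\Theta e^{-B+C\lambda L_*}\le2\Theta\,m^{-C(L-L_*)}.
\]
This gives (b) for its Taylor packets, and for its window packet when $D=L+1$.
Two kinds of window packets remain. We show that each has size at most
$m^{-CD}$.

First, let $D>L+1$. Then $H\ge\sqrt m$, and this step and all earlier ones have
$D=D_H$. A special step with $H>0$ is of this kind. By (\ref{eq:travel}),
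$a'-n=O(H/\lambda^2)$, so (\ref{eq:contract}) gives
$\|\nu\|_*\le2\Theta e^{-H/2}(6m)^{a-n}\le e^{-H/2+O(H/\lambda)}$. For
$a\le i<a'$ and $l\ge0$, Markov's inequality gives
\[
\pi_{a+l}(i,\theta)\le\sum_{j\ge n}\pi_j(i,\theta)
=\Pr\Bigl\{\sum_{j=n}^{i}E_j/j>\theta\Bigr\}\le2^{a'-n}e^{-n\theta/2}.
\]
The size of the window packet is thus at most
\[
m^2(2m)^{L+1}2^{a'-n}\|\mu\|_*\le e^{-H/2+O(H/\lambda)}\le m^{-CD}.
\]

Second, consider a special step with $H=0$. Here $D=L+1=O(\lambda)$, and
$\eta(i)$ is the error of the rule $Q$ on $\rho_{n,i}$. For $i<a'$,
(\ref{eq:death}) gives $|\rho_{n,i}^{(G)}|\le m(2a')^{G}$. The rule is exact for
degrees below $G$, and $2a'\Delta\le D$. So
$|\eta(i)|\le2\Theta mD^{G}/G!\le e^{-\lambda^3}$, and the size is at most
$De^{-\lambda^3}\le m^{-CD}$.

\medskip\noindent\emph{Proof of (c).}
The Taylor and window packets of one step contribute at most
\[
\lceil\theta_2/\Delta\rceil\sqrt{L+1}+\sqrt D
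\le\frac{23\,\theta_2n}{\sqrt D}+\frac{23\,\theta_2(a'-n)}{\sqrt D}+2\sqrt{m+1}
=O(\sqrt m\lambda^3).
\]
Here we used $n\theta_2\le2H+\sqrt m$ and $D\ge H/\lambda^4$ in the first term,
and (\ref{eq:travel}) in the second. The same estimate bounds the number of
subintervals, so $Q$ has $O(\sqrt m\lambda^6)$ nodes. Adding the
$O(\lambda^2)$ steps gives $O(\sqrt m\lambda^6)$ for $J$, as required.
\end{proof}

\medskip
The next theorem turns a product of packets into permanents. It also explains
the square roots in (c).

\begin{theorem}\label{thm:product}
Let $m\ge2$. Let $b_1,\ldots,b_k$ be packets with origins $a_j$ and orders
$L_1\le\cdots\le L_k=L$. Put $A_j=a_1+\cdots+a_j$ and $A_0=0$, and suppose that
$n_j\le A_j\le m$ for $1\le j\le k$. There is a constant $c$, depending only on
$k$, such that
\[
T(x)=\sum_{\bi}M_{\bi}(x)\prod_{j=1}^{k}b_j(i_j-A_{j-1})
\]
is a sum of at most $c\prod_j\sqrt{L_j+1}$ products $q$ of $m$ real linear
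forms, each satisfying
\begin{equation}
q^{+}[\bi]\le1\{\bi\in\cI\}\;m^{c(L+1)}\prod_{j=1}^k|b_j|.\label{eq:qplus}
\end{equation}
If $L=0$ and the packets have nonnegative coefficients, then $T$ is a single
product of linear forms with nonnegative coefficients.
\end{theorem}

\begin{proof}
Let $b_j$ have coefficients $c_{jl}$ and parameter $\theta_j$. Put
$t_j=e^{-\theta_j}$, $t_{k+1}=1$, $a_{k+1}=m-A_k$, and
\[
w_1=x_1,\qquad w_{j+1}=x_{j+1}+(1-t_j)w_j.
\]
The form $w_j$ has nonnegative coefficients and involves only $x_1,\ldots,x_j$.
On the simplex, $w_j\le1$ and $\sum_{j=1}^{k+1} t_jw_j=1$.

We first compute $T$ when $b_j=\pi_{a_j+l_j}(\cdot,\theta_j)$. Place $m$ items
in the cells independently, with probabilities $x$. At stage $j=1,\ldots,k$,
each item still present in the first $j$ cells is marked with probability
$t_j$, by a fresh coin. The stage succeeds if exactly $a_j+l_j$ items are marked
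at that stage, and then the $a_j$ marked items with the lowest labels are
removed. Conditioning on the cells shows that $T(x)$ is the probability that all
stages succeed.

Condition instead on the stage at which each item is first marked. Let $N_j$
items be first marked at stage $j$, and let $N_{k+1}$ never be marked. These
counts are multinomial with probabilities $t_jw_j$. Put
$r_j=N_1+\cdots+N_j-A_j$. If the stages before $j$ succeed, exactly $r_{j-1}$
previously marked items are still present. Stage $j$ then succeeds if and only
if exactly $a_j+l_j-N_j=l_j+r_{j-1}-r_j$ of them are marked again. This has
conditional probability
\[
\binom{r_{j-1}}{r_j-l_j}t_j^{\,l_j+r_{j-1}-r_j}(1-t_j)^{r_j-l_j}.
\]
Multiply these probabilities by the multinomial probability, sum over the
counts, and return to general packets by linearity. We find that $T$ is
$m!\prod_jt_j^{a_j}$ times the sum (\ref{eq:chain}), with $\chi_{k+1}=1$ and
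\[
\chi_j(r,r')=\sum_{l:\ 0\le r'-l\le r}c_{jl}\,t_j^{\,l}\binom r{r'-l}(1-t_j)^{r'-l},
\qquad|\chi_j(r,r')|\le2^{r}|b_j|.
\]
Only terms with $r_j\le r_{j-1}+L_j$ for all $j$ survive, so
$0\le r_j\le kL_j$. For $L=0$ there is a single term, which proves the last
assertion.

Now apply pairing, with the parity for which $\prod(kL_j+1)$ is smaller. This
gives at most $\prod_{j=1}^k\sqrt{kL_j+1}$ partial sums. Put
$\alpha_j=\max(0,a_j-kL)$, so that $N_j\ge\alpha_j$ in every term. Each partial
sum equals
\begin{equation}
\Bigl(m!\prod_{j=1}^{k+1}\frac{t_j^{a_j}w_j^{\alpha_j}}{\alpha_j!}\Bigr)\,
h(w_1,\ldots,w_{k+1}),\label{eq:partial}
\end{equation}
where $h$ has degree $m-\sum_j\alpha_j\le(k+1)kL$ and
$\|h\|\le(kL+1)^k2^{k^2L}\prod_j|b_j|$. Moreover, $h$ is a product of real forms
in disjoint sets of variables, each set being a single $w_j$ or a pair
$w_j,w_{j+1}$. The product of their norms is $\|h\|$. Apply Theorem
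\ref{thm:split} to each pair, with $u=w_j$. This writes (\ref{eq:partial}) as a
sum of at most $2^k$ products $q$, and proves the bound on their number.

Every monomial of (\ref{eq:partial}) has degree $A_j+r_j\ge n_j$ in
$w_1,\ldots,w_j$. Since the splitting preserves the power of $w_j$ that divides
a form in $w_j,w_{j+1}$, each $q$ has at least $n_j$ linear factors that
involve only $x_1,\ldots,x_j$. Hence $q^{+}[\bi]=0$ for $\bi\notin\cI$.

On the simplex, the first factor of (\ref{eq:partial}) is at most
$m!/(\sum_j\alpha_j)!\le m^{(k+1)kL}$, by the multinomial theorem and
$t_j^{a_j}\le t_j^{\alpha_j}$. A linear factor $\xi w_j+\zeta w_{j+1}$
contributes at most $|\xi|+|\zeta|$ to $q^+$. Theorem \ref{thm:split} therefore
gives $q^{+}(x)\le m^{\const(L+1)}\prod_j|b_j|$ on the simplex. Finally, take
$x_j=(i_j-i_{j-1})/m$. Then $\bi$ is a most probable value of $\mathbf I$, which
has at most $(m+1)^k$ values. So $M_{\bi}(x)\ge(m+1)^{-k}$ and
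$q^{+}[\bi]\le(m+1)^kq^{+}(x)$, which gives (\ref{eq:qplus}).
\end{proof}

\medskip
We can now assemble the formula.

\begin{theorem}\label{thm:upper}
Fix $k$. For all large $m$ and any ranks $n_1<\cdots<n_k$, there is a permanent
formula with real entries, of length $O(m^{k/2}\log^{7k}m)$, whose cancellation
ratio is at most $1+1/m$.
\end{theorem}

\begin{proof}
Take $C=2c+9k+2$, with $c$ from Theorem \ref{thm:product}. We expand the factors
of $1\{\bi\in\cI\}=\prod_j1\{i_j\ge n_j\}$ in turn. Suppose that a term already
contains $b_1,\ldots,b_{j-1}$, with orders $L_1,\ldots,L_{j-1}$, and put
$L_0=0$. The term vanishes unless $i_{j-1}\ge A_{j-1}$, in which case
$0\le i_j-A_{j-1}\le m$. So we may expand $1\{i_j\ge n_j\}$ by Theorem
\ref{thm:packets}, with
\[
i=i_j-A_{j-1},\qquad n=\max(0,n_j-A_{j-1}),\qquad L_*=L_{j-1}.
\]
Terms with $A_k>m$ vanish identically, and are discarded. In this way $f$
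becomes a sum of polynomials $T$ as in Theorem \ref{thm:product}. Using (c) $k$
times, we obtain $O((\sqrt m\log^7m)^k)$ products of linear forms in all. For
large $m$, this number is at most $m^k$.

The bounds (b) telescope to $\prod_j|b_j|\le m^{4k(L+1)-CL}$, where $L=L_k$. If
$L\ge1$, (\ref{eq:qplus}) gives
\[
q^{+}[\bi]\le m^{(2c+8k-C)L}\,1\{\bi\in\cI\}\le m^{-k-2}\,1\{\bi\in\cI\}.
\]
The products with $L\ge1$ thus contribute at most $m^{-2}1\{\bi\in\cI\}$ to
$\sum q^{+}[\bi]$. Those with $L=0$ have $q^+=q$. Since all the products add up
to $f$, those with $L=0$ contribute at most $(1+m^{-2})1\{\bi\in\cI\}$. Theorem
\ref{thm:polar} gives $\kappa\le1+2m^{-2}$.
\end{proof}

\section{COMPLEXITY}

We now turn to lower bounds. For well separated ranks, such as those of $k$
distinct sample quantiles, the exponent in Theorem \ref{thm:upper} cannot be
lowered.

\begin{theorem}\label{thm:lower}
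Fix $k$ and $\gamma>0$, and suppose that $n_j-n_{j-1}\ge\gamma m$ for
$j=1,\ldots,k+1$. Every permanent formula with finite cancellation ratio
$\kappa$ has length
\[
R\ge\const\Bigl(\frac m{\log2\kappa}\Bigr)^{k/2},
\]
where the constant depends only on $k$ and $\gamma$.
\end{theorem}

\begin{proof}
We may assume that $m$ is large. We use only the inequalities
\begin{equation}
f\le\sum_{s=1}^Rq_s^{+}\le\kappa f\quad\text{for }x\ge0.\label{eq:sandwich}
\end{equation}
Let $\Omega$ be the set of points of the simplex with
\[
\gamma/32\le x_1+\cdots+x_j-n_j/m\le\gamma/16,\qquad j=1,\ldots,k.
\]
It is convex, lies in the interior of the simplex, and has volume
$(\gamma/32)^k$ in the coordinates $x_1,\ldots,x_k$. By Chebyshev's inequality,
$f\ge1/2$ on $\Omega$. We show that each $q_s^+$ is appreciable on only a small
part of $\Omega$.

Let $q=\ell_1\cdots\ell_m$ be one of the nonzero $q_s^{+}$, where
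$\ell_a(x)=\sum_j\ell_{aj}x_j$ and $\ell_{aj}\ge0$. If $x_1,\ldots,x_j$ are
multiplied by $\delta\to0$, then $f=O(\delta^{n_j})$. By (\ref{eq:sandwich}), at
least $n_j$ of the factors involve only $x_1,\ldots,x_j$. Number the factors so
that, for every $j$, this is true of $\ell_1,\ldots,\ell_{n_j}$.

Put $\varepsilon=\gamma^2/128$ and
$\Omega'=\{x\in\Omega:q(x)\ge\kappa e^{-\varepsilon m}\}$. This set is convex,
since $\log q$ is concave. For $x\in\Omega'$, define
\[
\beta_{aj}=\frac{\ell_{aj}x_j}{\ell_a(x)},\qquad
\bar x_j=\frac1m\sum_{a=1}^m\beta_{aj}.
\]
The map $x\mapsto\bar x$ is the one used by \citet{BE}. By Jensen's inequality,
\[
\log\frac{q(\bar x)}{q(x)}=\sum_a\log\sum_j\beta_{aj}\frac{\bar x_j}{x_j}
\ge m\sum_j\bar x_j\log\frac{\bar x_j}{x_j}.
\]
Since $q(\bar x)\le\kappa$, the last sum is at most $\varepsilon$. By Pinsker's
inequality, the total variation distance between $\bar x$ and $x$ is at most
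$\sqrt{\varepsilon/2}=\gamma/16$. So, for $2\le j\le k+1$,
\[
\sum_{a=1}^m\ \sum_{j'<j}\beta_{aj'}\le n_{j-1}+\gamma m/8.
\]
The first $n_{j-1}$ factors contribute exactly $n_{j-1}$ to the left side.
Therefore
\begin{equation}
\sum_{n_{j-1}<a\le n_j}(1-\beta_{aj})\le\gamma m/8,\label{eq:group}
\end{equation}
and for $j=1$ this sum is zero.

Given a direction $v$, choose $j$ to maximize $V=|v_j|/x_j$, so that
$V\ge\|v\|_\infty$. Then $|\sum_{j'}\beta_{aj'}v_{j'}/x_{j'}|\ge(2\beta_{aj}-1)V$.
Using $\max(0,2\beta-1)^2\ge1-4(1-\beta)$ and (\ref{eq:group}), we get
\begin{align*}
-\frac{d^2}{dt^2}\log q(x+tv)\Big|_{t=0}
&=\sum_{a=1}^m\Bigl(\sum_{j'}\beta_{aj'}\frac{v_{j'}}{x_{j'}}\Bigr)^2\\
&\ge V^2\sum_{n_{j-1}<a\le n_j}\bigl(1-4(1-\beta_{aj})\bigr)
\ge\frac{\gamma m}2\|v\|_\infty^2.
\end{align*}
Let $x^*$ maximize $q$ on $\Omega'$, or be any point of $\Omega$ if $\Omega'$ is
empty. On $\Omega'$ we have $q(x)\le\kappa\exp(-\gamma m\|x-x^*\|_\infty^2/4)$,
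and on the rest of $\Omega$ we have $q(x)<\kappa e^{-\varepsilon m}$. Since
$\varepsilon\le\gamma/4$ and $\|x-x^*\|_\infty\le1$,
\[
q(x)\le\kappa\exp\bigl(-\varepsilon m\|x-x^*\|_\infty^2\bigr)
\quad\text{on all of }\Omega.
\]
It follows that $\int_\Omega\min(1,q)\le\const\,(m^{-1}\log2\kappa)^{k/2}$. On
the other hand, $\sum_s\min(1,q_s^{+})\ge1/2$ on $\Omega$ by
(\ref{eq:sandwich}). Integration over $\Omega$ gives the result.
\end{proof}

\medskip
For these ranks, Theorems \ref{thm:upper} and \ref{thm:lower} show that the
shortest formula has length $m^{k/2+o(1)}$ under any bound on the cancellation
ratio between $1+1/m$ and $\exp(m^{o(1)})$. For odd $k$, some restriction on
cancellation is necessary, because Theorem \ref{thm:pair} gives length
$O(m^{(k-1)/2})$. Theorem \ref{thm:lower} shows that any formula so short has
$2\kappa\ge\exp(\const m^{1/k})$.

For the joint distribution of all the order statistics, there is a lower bound
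with no restriction on cancellation. The proof of (a) below uses a weighted
version of the method of shifted partial derivatives of \citet{Kayal}; see
\citet{Guan} for related methods for sums of products of linear forms. The proof
of (b) uses the partial derivative method of \citet{NW}.

\begin{theorem}\label{thm:all}
Let $k=m$ and $p=\lfloor m/3\rfloor$.
\begin{enumerate}
\item[(a)] Every permanent formula has length at least $(197/192)^{p}$.
\item[(b)] Every permanent formula with finite cancellation ratio has length at
least $(3/2)^{p}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $f$ does not involve $x_{m+1}$. Setting $x_{m+1}=0$, we have
$f=\sum_{s=1}^Rq_s$ with products $q_s$ of $m$ linear forms in $m$ variables.
Divide the variables, in order, into $p$ blocks of three, followed by $m-3p$
blocks of one. Let $\mathcal E$ be the set of the last indices of the blocks.
Multiply $x_j$ by $\delta$ once for each $t\in\mathcal E$ with $t\ge j$, and
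divide the resulting polynomial by $\prod_{t\in\mathcal E}\delta^t$. This
multiplies $M_{\bi}$ by $\prod_{t\in\mathcal E}\delta^{\,i_t-t}$. As
$\delta\to0$, only the terms of $f$ with $i_t=t$ on $\mathcal E$ survive, and
$f$ tends to
\[
f_0=m!\prod_{j=1}^{p}g(x_{3j-2},x_{3j-1},x_{3j})\prod_{j=3p+1}^{m}x_j,
\]
where
\[
g(x,y,z)=\frac{x^3}6+\frac{x^2y}2+\frac{x^2z}2+\frac{xy^2}2+xyz.
\]

(a) For a form $h$ in a given set of variables, let $J_r(h)$ be the ideal
generated by its partial derivatives of orders $0,\ldots,r$, and let $J_r(h)_d$
be the part of degree $d$. Put
\[
Z(h)=\frac56\sum_{r,d\ge0}6^{-r}3^{-d}\dim J_r(h)_d.
\]
The function $Z$ is subadditive. It is unchanged by invertible linear
substitutions and by nonzero constant factors. It is also lower semicontinuous,
by Fatou's lemma, since each dimension is the rank of a matrix that depends
linearly on $h$. Hence $Z(f_0)\le Z(f)\le\sum_sZ(q_s)$.

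For $h\ne0$, the ideals $J_r(h)$ increase to the whole polynomial ring. Choose a
homogeneous basis of the ring that contains a basis of each of them. Then $Z(h)$
is the sum of $6^{-r}3^{-d}$ over the basis, where $d$ is the degree of an
element and $r$ is the first index for which it lies in $J_r(h)$. If $h$ and
$h'$ involve disjoint variables, then $J_r(h)J_{r'}(h')\subset J_{r+r'}(hh')$.
Multiplying the two bases gives $Z(hh')\ge Z(h)Z(h')$.

The ideal $J_r(x_1\cdots x_m)$ is spanned by the monomials that omit at most $r$
variables. So
\[
Z(x_1\cdots x_m)=\Bigl(\frac16+\sum_{d\ge1}3^{-d}\Bigr)^m=(2/3)^m.
\]
Each $q_s$ is a limit of products of $m$ independent linear forms, and so
$Z(q_s)\le(2/3)^m$.

We compare $g$ with $xyz$. The ideal $J_1(g)$ is generated by
\[
g_z=x^2/2+xy,\qquad g_y-g_z=xz,\qquad g_x-g_y=y^2/2+yz.
\]
Their derivatives span $x,y,z$. Hence $J_r(g)_d$ and $J_r(xyz)_d$ have the same
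dimension when $r\ne1$, and when $r=1$ and $d\le2$. From the three generators we
obtain, in turn, $xy^2$, $x^2y$ and $x^3$. So $J_1(g)$ contains every monomial
of degree $d\ge3$ that is divisible by $x$, as well as the multiples of
$y^2/2+yz$. Its codimension in each degree $d\ge3$ is thus at most $2$, whereas
that of $J_1(xyz)$ is $3$. Consequently,
\[
Z(g)\ge\Bigl(\frac23\Bigr)^3+\frac5{36}\sum_{d\ge3}3^{-d}
=\frac{197}{192}\Bigl(\frac23\Bigr)^3.
\]
Therefore $(197/192)^p(2/3)^m\le Z(f_0)\le R\,(2/3)^m$.

(b) If $\kappa$ is finite, each $q_s$ involves only the $M_{\bi}$ with
$\bi\in\cI$, by Theorem \ref{thm:polar}. We may then let $\delta\to0$ term by
term. A nonzero limit of $q_s$ is the product of the lowest order parts of its
linear factors, and each such part involves a single block. All monomials of the
limit occur in $f_0$. So there is one factor for each block of one, and there
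are three for each block of three, one of them a multiple of $x_{3j-2}$.

Cancel the variables $x_{3j-2}$ and those in the blocks of one. The product of
the $p$ quadratic forms $g/x$ is now a sum of at most $R$ terms, each with two
linear factors in every block. Apply the linear map that sends a product of
quadratic forms, one in each block, to the Kronecker product of their Hessian
matrices. The Hessian of $g/x$ has determinant $-1/12$, and so has rank $3$. The
Hessian of a product of two linear forms has rank at most $2$. Hence
$3^p\le R\,2^p$.
\end{proof}

\begin{table}[ht]
\centering
\small
\begin{tabular}{l|l|l|l}
Case & Bapat--Beg & Sufficient & Necessary\\\hline
fixed $k$, separated ranks, $\kappa\le2$ & order $m^{k}$ &
$O(m^{k/2}\log^{7k}m)$ & $\const m^{k/2}$\\
$k=m$, any $\kappa$ & order $4^{m}m^{-3/2}$ & $O(1.619^{m})$ &
$\const\,1.008^{m}$
\end{tabular}
\caption{Number of permanents in an exact formula for $F$.}
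\label{tab:summary}
\end{table}

Table \ref{tab:summary} collects the results. The proofs of the lower bounds
work with the polynomial $f$ of a single population. They therefore also apply
to sums of products of $m$ linear forms in the cell probabilities of two or more
populations, with nonnegative coefficients in the case of Theorems
\ref{thm:lower} and \ref{thm:all}(b), as one sees by making the populations
equal. The formulas in Theorems 2--4 of \citet{Glueck} are sums of this kind. In
particular, no such sum avoids the exponential worst case found there for two
populations.

Three gaps remain. We have not determined the base of the exponential for
$k=m$. For fixed $k$, we have no lower bound that grows with $m$ when
cancellation is unrestricted. Finally, the formula of Theorem \ref{thm:upper}
contains signed terms, of total relative weight at most $m^{-2}$, and we do not
know whether an exact formula of the same length can do without them.

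\end{document}
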